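# Collaborative Inference over Wireless Channels: Privacy Requires One Feature per Pair of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge devices that observe a common target can classify it by adding their features over a wireless channel. Without privacy, $L-1$ pooled features separate $L$ classes with the optimal error exponent. We ask how many are needed under $(\epsilon,\delta)$-feature differential privacy, when $\delta$ is zero or exponentially small in the number of devices. For every $\epsilon$, the worst-case answer is exactly $L(L-1)/2$. With this many features, a peak-limited scheme matches a trusted curator. With fewer, there are classification tasks on which every choice of encoders and decoder is strictly worse. In the high-privacy regime, $o(L^2)$ features can lose half of the optimal exponent, and this constant is sharp because $2L^{3/2}$ features always retain half. Feedback from the server restores the full exponent with $L-1$ channel uses.

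## I. Introduction

Sensing applications at the network edge often rely on many devices that view the same object. In collaborative inference, each device extracts features from its view, the wireless channel adds them, and a server classifies the sum. Seif, Nie, Goldsmith and Poor [1] equipped this architecture with *feature differential privacy* (DP). Their devices compress features to dimension $r$ before perturbing them, and they observe that compression saves bandwidth and also lowers sensitivity.

This raises the question of how far private features can be compressed. Without privacy, the $L-1$ log-likelihood ratios of $L$ classes form an additive sufficient statistic, so one coordinate per class is enough. We show that privacy raises the required dimension to $\binom L2$. For 40 classes, as in the experiments of [1], the worst-case requirement grows from 39 to 780.

The reason is that the best private test between two classes clips their log-likelihood ratio, and clipping destroys the linear relations among the ratios. Our main task is to prove that nonlinear, randomized and device-dependent encoders cannot avoid this cost.

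### A. More Related Works

Yilmaz et al. [2] study private over-the-air pooling of beliefs and votes, which have one coordinate per class. Like [1], they analyze particular schemes. Without privacy, analog superposition is known to attain centralized detection exponents [3], and the optimal exponent is the smallest pairwise Chernoff information [4]. The number $\binom L2$ also appears in decentralized detection, where it bounds the number of distinct quantizers needed [5].

For a trusted curator and two classes, Canonne et al. [6] proved that a noisy clipped likelihood-ratio test has optimal sample complexity up to constants. Our curator benchmark combines their idea with the coupling method of [7], and involves a divergence used for private bandits in [8]. We derive it for completeness.

Our scheme borrows rare, large, data-independent transmissions from Ghazi et al. [9], who also showed that private summation forces a bounded ratio of moment generating functions. Using channel noise for privacy goes back to [10], [11]. Kamath et al. [12] used a triangle argument to show that $O(L^{3/2}\sqrt{\log L})$ Scheffé sets preserve one sixth of every pairwise total variation distance. The achievability part of Theorem 4 adapts that idea to the minimum distance.

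### B. Contributions

We give a purely private, peak-limited scheme that attains the curator's exponent (Theorem 1). We then bound the exponent of every $r$-dimensional scheme by an optimization over $r$-dimensional function spaces (Theorem 2). This yields the exact dimension $\binom L2$ (Theorem 3) and the sharp factor $1/2$ (Theorem 4). We are not aware of an earlier result showing that privacy forces more than $L-1$ pooled features.

### C. Paper Organization

Section II describes the model, and Section III presents the scheme. Section IV gives the converse results, Section V treats the high-privacy regime, and Section VI concludes. All proofs are in the appendices.

**Notation:** Logarithms are natural. We write $N=\binom L2$, $\bar\lambda=1-\lambda$ and $\operatorname{osc}f=\max f-\min f$. Total variation distance is $\mathrm{TV}$, relative entropy is $D$, and $\varphi$ is the standard Gaussian density on $\mathbb R^r$.

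## II. System Model & Problem Statement

### A. Communication Channel Model

There are $K$ devices and $r$ channel uses. The server receives
$$\mathbf y=\sum_{k=1}^K\mathbf x_k+\mathbf m,\qquad \mathbf m\sim\mathcal N(0,\mathbf I_r),\qquad \|\mathbf x_k\|^2\le P.$$
The peak power may depend on $K$. We assume only that $K^{-a}\le P\le K^a$ for some fixed $a\in(0,1)$ and all large $K$. Known fading gains that are bounded away from zero and infinity can be absorbed into $\mathbf x_k$.

### B. Distributed Inference Model

The label is uniform on $\{1,\dots,L\}$. Given label $l$, the extracted features $V_1,\dots,V_K$ are i.i.d. with law $Q_l$ on a finite set $\mathcal V$. The laws $Q_l$ are known, distinct and fully supported, and $\mathbb E_l$ denotes expectation under label $l$.

Device $k$ generates $\mathbf x_k$ from $V_k$ and its own independent randomness. Its encoder is arbitrary and may depend on $k$ and $K$. This allows the compression, clipping, perturbation, self sampling and local feature-aware selection of [1]. The server applies an arbitrary classifier to $\mathbf y$.

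**Privacy Threat Model:** The server is honest but curious, so $\mathbf y$ itself must be private.

**Definition 1 (Feature DP).** A scheme is $(\epsilon,\delta)$-feature DP if $\Pr(\mathbf y\in\mathcal S\mid\mathbf v)\le e^\epsilon\Pr(\mathbf y\in\mathcal S\mid\mathbf v')+\delta$ for all measurable $\mathcal S$ and all $\mathbf v,\mathbf v'\in\mathcal V^K$ that differ in one entry.

Neighbors in [1] are defined by removal, which implies this definition with $\epsilon$ doubled and $\delta$ multiplied by a constant. For inputs that differ in at most $n$ entries, Definition 1 gives
$$\Pr(\mathbf y\in\mathcal S\mid\mathbf v)\le e^{n\epsilon}\big(\Pr(\mathbf y\in\mathcal S\mid\mathbf v')+n\delta\big).\tag{1}$$

Throughout, $0\le\delta\le e^{-\beta K}$ for a constant $\beta>\epsilon/2$. Our constructions have $\delta=0$.

Let $P_e$ be the misclassification probability. We define $E_r$ as the supremum of $\liminf_{K\to\infty}-\frac1K\log P_e$ over private schemes of dimension $r$. We define $E^*$ likewise for a trusted curator, who sees all the features and releases a private label. Clearly $E_r\le E^*$.

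**Remark 1.** Some restriction on $\delta$ is necessary. For fixed $\delta>0$, channel noise privatizes $L-1$ log-likelihood ratios sent at low constant power, at no cost in the exponent. In that case, however, $\delta$ is exponentially larger than $P_e$.

## III. Main Results & Discussions

We first describe the pairwise tests from which the scheme is built. For $\lambda\in[0,1]$ and $f,g:\mathcal V\to\mathbb R$, let
$$\Gamma_{ij}(\lambda,f,g)=-\lambda\log\mathbb E_ie^{f}-\bar\lambda\log\mathbb E_je^{g}.$$
By concavity,
$$\Gamma_{ij}(\lambda,tf,tg)\ge t\,\Gamma_{ij}(\lambda,f,g),\qquad 0\le t\le1.\tag{2}$$

**Definition 2.** A triple $(\lambda,f,g)$ is *admissible* if $\operatorname{osc}f\le\epsilon$, $\operatorname{osc}g\le\epsilon$ and $\lambda f+\bar\lambda g\ge0$. Let $C_{ij}$ be the supremum of $\Gamma_{ij}$ over admissible triples. A *test* is a pair $(\lambda,\ell)$ for which $(\lambda,-\bar\lambda\ell,\lambda\ell)$ is admissible. Its *value* is $\Gamma_{ij}$ at that triple.

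Adding a constant to $\ell$ does not change the value.

**Lemma 1.** Some test has value $C_{ij}$, and $0<C_{ij}\le\frac\epsilon2\mathrm{TV}(Q_i,Q_j)$. For every $A\subseteq\mathcal V$, the test $(\frac12,2\epsilon\mathbf 1_A)$ has value at least
$$\tfrac\epsilon2\big(Q_i(A)-Q_j(A)\big)-\tfrac{\epsilon^2}8.\tag{3}$$

### A. Proposed Transmission Scheme

Fix $t\in(0,1)$, numbers $t\epsilon<\epsilon_1<\epsilon_2<\epsilon$, and a large constant $B$.

(1) **Feature encoding.** Each device applies a map $\boldsymbol\phi:\mathcal V\to\mathbb R^r$, shifted to vanish at some point of $\mathcal V$. For each pair $i<j$ we fix a test $(\lambda_{ij},\ell_{ij})$ with $\ell_{ij}=\langle\mathbf u_{ij},\boldsymbol\phi\rangle$.

(2) **Rare bursts.** With probability $1-p$, where $p=e^{-B\epsilon_1}$, device $k$ sets $\mathbf z_k=\boldsymbol\phi(V_k)$. Otherwise it sets $\mathbf z_k=B(\boldsymbol\phi(W)-\boldsymbol\phi(W'))$, for fresh independent uniform $W,W'\in\mathcal V$.

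(3) **Transmission.** Let $z_{\max}$ be the largest possible value of $\|\mathbf z_k\|$. The device sends $\mathbf x_k=\gamma\mathbf z_k$, where $\gamma^2z_{\max}^2=\min\{P,2(\epsilon-\epsilon_2)\}$.

(4) **Classification.** The server runs a knockout tournament among the labels. It decides a match between $i$ and $j$ by thresholding $\langle\mathbf u_{ij},\mathbf y\rangle$.

### B. Privacy and Accuracy Analysis

**Lemma 2.** For large $B$, the scheme is $(\epsilon,0)$-feature DP. If all its tests have value at least $E>0$, then $E_r\ge E$.

**Theorem 1 (Optimal Accuracy).** For every task and every $\epsilon>0$,
$$E_N=E^*=\min_{i<j}C_{ij}.$$
If the server may announce which coordinate to send before each channel use, then $L-1$ channel uses suffice for the same exponent.

**Remark 2.** The derivative of the value of a test with respect to $\ell(v)$ has the sign of $\log\frac{Q_i(v)}{Q_j(v)}+c-\ell(v)$, for a constant $c$. An optimal $\ell_{ij}$ is therefore a clipped log-likelihood ratio. A device can compute all of them from its local posterior, so the optimal encoder expands the softmax output from $L$ coordinates to $N$.

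## IV. Limits of Dimensionality Reduction

A function $h$ *fits* an admissible triple if
$$-\bar\lambda g\le h\le\lambda f.$$
For a linear space $\mathcal H$ of functions on $\mathcal V$, let $C_{ij}(\mathcal H)\ge0$ be the supremum of $\Gamma_{ij}$ over the admissible triples that some $h\in\mathcal H$ fits.

**Theorem 2 (Converse for Arbitrary Encoders).** For every task,
$$E_r\le\sup_{\dim\mathcal H\le r}\ \frac1N\sum_{i<j}C_{ij}(\mathcal H).$$

In the proof, $\mathcal H$ is spanned by the coordinates of one device's mean signal. The average over pairs accounts for schemes in which different devices serve different pairs.

**Theorem 3 (Exact Feature Dimension).** Let $L\ge2$, $\epsilon>0$, $\mathcal V=\{-1,0,1\}^L$ and $Q_l(v)\propto e^{\epsilon v_l}$. For all $r\le N$,
$$\frac{E_r}{E^*}\le1-\frac{e^{-6\epsilon}}{432}\Big(1-\frac rN\Big).$$
Hence $\binom L2$ is the smallest dimension that attains $E^*$ on every $L$-class task.

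**Remark 3.** In this task the local posterior is a softmax of ternary logits, and the optimal features are the comparisons $\operatorname{sgn}(v_i-v_j)$. Exact symmetry is not needed. Changing every $\log Q_l(v)$ by at most $\zeta$ changes each $\Gamma_{ij}$ by at most $\zeta$, so $E_{N-1}<E^*$ holds on an open set of tasks.

## V. Compression in the High-Privacy Regime

The fraction of the optimal exponent that dimension $r$ guarantees at high privacy is
$$\rho(L,r)=\inf_{\mathcal V,\,Q_1,\dots,Q_L}\ \liminf_{\epsilon\to0}\frac{E_r}{E^*}.$$

**Theorem 4 (Sharp Factor of Two).** For all $r\ge1$,
$$\rho(L,r)\le\tfrac12+2(r/N)^{1/4}.$$
If $r\ge2L^{3/2}$, then $\rho(L,r)\ge\frac12$. In particular, $\rho(L,r)\to\frac12$ as $L\to\infty$ whenever $2L^{3/2}\le r=o(L^2)$.

**Remark 4.** On the hardest tasks, subquadratic pooling thus needs asymptotically at least twice as many devices as the curator to reach the same small error probability. This covers pooling of logits, beliefs and votes.

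## VI. Conclusions & Future Work

Feature DP raises the dimension needed for optimal over-the-air classification from $L-1$ to $\binom L2$, and server feedback removes the increase. The results concern worst-case tasks, conditionally independent views, and the limit of many devices with $L$ fixed. We do not know whether a dimension nearly linear in $L$ always retains a constant fraction of the exponent. Peak power growing linearly in $K$ or faster also remains open.

## Appendix A: Proof of Theorem 1

We use the following form of the Chernoff bound. For a statistic $U$, put $A_i=\mathbb E_ie^{-\bar\lambda U}$ and $A_j=\mathbb E_je^{\lambda U}$. The threshold $\tau=\log(A_j/A_i)$ gives
$$\max\{\Pr{}_i(U\le\tau),\ \Pr{}_j(U>\tau)\}\le A_i^\lambda A_j^{\bar\lambda}.\tag{4}$$

### A. Proof of Lemma 1

Take an admissible triple. If $\lambda\le\frac12$, set $\ell=-f/\bar\lambda$. Then $(\lambda,\ell)$ is a test and $\lambda\ell\le g$, so its value is at least $\Gamma_{ij}(\lambda,f,g)$. If $\lambda>\frac12$, use $\ell=g/\lambda$ instead. Tests modulo additive constants form a compact set, so the supremum is attained.

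By Jensen's inequality, the value of a test is at most
$$\lambda\bar\lambda(\mathbb E_i\ell-\mathbb E_j\ell)\le\min\{\lambda,\bar\lambda\}\,\epsilon\,\mathrm{TV}(Q_i,Q_j).$$
Bound (3) is Hoeffding's lemma. Applying it to $A=\{Q_i>Q_j\}$, with a sufficiently small number in place of $\epsilon$, gives $C_{ij}>0$. ∎

### B. Proof of Lemma 2

Let $\omega=\operatorname{osc}\langle\boldsymbol\theta,\boldsymbol\phi\rangle$, so that $|\langle\boldsymbol\theta,\boldsymbol\phi(v)\rangle|\le\omega$. Given $V_k=v$, the moment generating function of $\mathbf z_k$ is
$$M_v(\boldsymbol\theta)=(1-p)e^{\langle\boldsymbol\theta,\boldsymbol\phi(v)\rangle}+pF(\boldsymbol\theta),\qquad |\mathcal V|^{-2}e^{B\omega}\le F(\boldsymbol\theta)\le e^{B\omega},$$
where $F$ does not depend on $v$.

*Privacy.* If $\omega\le\epsilon_2$, then $M_v/M_{v'}\le e^{\epsilon_2}$. If $\omega>\epsilon_2$, then for large $B$,
$$M_v/M_{v'}\le1+|\mathcal V|^2e^{B\epsilon_1-(B-1)\epsilon_2}\le e^{\epsilon_2}.$$
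The conditional density of $\gamma\mathbf z_k+\mathbf m$ at $\mathbf y$ is
$$\varphi(\mathbf y)\,\mathbb E\big[e^{\gamma\langle\mathbf y,\mathbf z_k\rangle-\gamma^2\|\mathbf z_k\|^2/2}\mid V_k=v\big].$$
It lies between $e^{-(\epsilon-\epsilon_2)}$ and $1$ times $\varphi(\mathbf y)M_v(\gamma\mathbf y)$. Any two such densities are therefore within a factor $e^\epsilon$. Adding the other devices' signals is post-processing.

*Accuracy.* Fix a pair and drop its indices. For $\boldsymbol\theta\in\{-\bar\lambda t\mathbf u,\lambda t\mathbf u\}$ we have $\omega\le t\epsilon$, so
$$M_v(\boldsymbol\theta)\le(1+\zeta)e^{\langle\boldsymbol\theta,\boldsymbol\phi(v)\rangle},\qquad\zeta=e^{\epsilon-B(\epsilon_1-t\epsilon)}.$$
Apply (4) to $U=t\langle\mathbf u,\mathbf y\rangle/\gamma$ and use (2). Both errors of the match are at most
$$\exp\big(-KtE+K\zeta+\|\mathbf u\|^2/(2\gamma^2)\big).$$
Here $\gamma^{-2}=O(K^a)=o(K)$. The true label wins the tournament whenever it beats every other label, so a union bound gives exponent at least $tE-\zeta$. Let $B\to\infty$ and then $t\to1$. ∎

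### C. The Curator's Exponent

For a distribution $R$ on $\mathcal V$, the minimax theorem and the Gibbs variational formula give
$$J_l(R):=\min_S\big[D(S\|Q_l)+\epsilon\,\mathrm{TV}(S,R)\big]=\max_{0\le f\le\epsilon}\big[\mathbb E_Rf-\log\mathbb E_le^f\big].$$
Apply the minimax theorem twice more, first in $\lambda$ and then in $(f,g)$:
$$\min_R\max\{J_i(R),J_j(R)\}=\max_{\lambda,f,g}\big[\min(\lambda f+\bar\lambda g)+\Gamma_{ij}(\lambda,f,g)\big]\le C_{ij}.$$
The last step subtracts $\min(\lambda f+\bar\lambda g)$ from both $f$ and $g$.

Choose minimizers $R,S_i,S_j$ and round them to types of length $K$. On a uniformly random input of type $R$, the curator outputs one of the two labels, say $l$, with probability at most $\frac12$. This input can be coupled with a uniform input of type $S_l$ at Hamming distance $n=K\,\mathrm{TV}(S_l,R)$.

Lemma 1 gives $n\epsilon\le K\epsilon/2+O(1)$, so $n\delta e^{n\epsilon}\to0$. By (1), for large $K$ the curator errs on type $S_l$ with probability at least $e^{-n\epsilon}/4$. Under label $l$, this type has probability $e^{-KD(S_l\|Q_l)-o(K)}$. Thus $E^*\le C_{ij}$.

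Conversely, let the $N$ coordinates of $\boldsymbol\phi$ be the optimal functions $\ell_{ij}$. Lemma 2 gives $E_N\ge\min C_{ij}$.

With feedback, each device draws $\mathbf z_k$ once and sends only the coordinate needed for the current match. There are $L-1$ matches. The transcript is distributed as a function of the full output $\mathbf y$, so the privacy and accuracy guarantees carry over. This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

All asymptotic estimates in this appendix are uniform over encoders and devices.

### A. Auxiliary Lemma

**Lemma 3.** Let $\mathbf n_1,\dots,\mathbf n_K\in\mathbb R^r$ be independent and centered, with $\|\mathbf n_k\|\le2K^{a/2}$. Then $\mathbb E\varphi(\sum_k\mathbf n_k)\ge e^{-o(K)}$.

*Proof.* We use the vertex argument behind the Shapley–Folkman lemma. Split the vectors into $q=\lceil K/n\rceil$ blocks of size at most $n=\lceil\log^2K\rceil$. Each block sum lies in the ball of radius $2nK^{a/2}$. Partition this ball into $K^{O(r)}$ cells of diameter at most $1/K$.

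Let $\pi_{bc}$ be the probability that the sum of block $b$ lies in cell $c$, and let $\boldsymbol\mu_{bc}$ be its conditional mean. Discard cells of probability zero. Consider the linear program
$$\min_{w\ge0}\sum_{b,c}w_{bc}\log\frac1{\pi_{bc}}\quad\text{s.t.}\quad\sum_cw_{bc}=1\ \ \forall b,\qquad\sum_{b,c}w_{bc}\boldsymbol\mu_{bc}=0.$$
The point $w=\pi$ is feasible and has cost $O(q\log K)=o(K)$. An optimal vertex has at most $q+r$ nonzero entries, so it assigns a single cell to all but at most $r$ blocks.

With probability at least $e^{-o(K)}$, each of these blocks falls in its assigned cell. On that event, $\|\sum_k\mathbf n_k\|\le1+4rnK^{a/2}=o(\sqrt K)$. ∎

### B. A Lower Bound on the Output Density

Define
$$\psi_{k,\boldsymbol\theta}(v)=\log\mathbb E[e^{\langle\boldsymbol\theta,\mathbf x_k\rangle}\mid V_k=v],\qquad \Lambda_l(\boldsymbol\theta)=\tfrac12\|\boldsymbol\theta\|^2+\sum_k\log\mathbb E_le^{\psi_{k,\boldsymbol\theta}}.$$
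Thus $\Lambda_l$ is the cumulant generating function of $\mathbf y$ under label $l$. Since $\nabla^2\Lambda_l\succeq\mathbf I$, its Legendre transform $I_l\ge0$ is finite, convex and coercive, with a 1-Lipschitz gradient. In particular $\|\nabla I_l\|^2\le2I_l$, so $\sqrt{2I_l}$ is 1-Lipschitz.

Fix $\mathbf y_0$, and exponentially tilt the law under label $l$ by $\nabla I_l(\mathbf y_0)$. The signals remain independent and bounded, the noise is only shifted, and the output has mean $\mathbf y_0$. Writing $\tilde{\mathbb E}$ for the tilted expectation, Lemma 3 shows that the output density satisfies
$$p_l(\mathbf y_0)=e^{-I_l(\mathbf y_0)}\,\tilde{\mathbb E}\varphi\Big(\sum_k(\mathbf x_k-\tilde{\mathbb E}\mathbf x_k)\Big)\ge e^{-I_l(\mathbf y_0)-o(K)}.\tag{5}$$

### C. The Most Confusable Output

Fix $i<j$. Let $\mathbf y^*$ minimize $\max\{I_i,I_j\}$, with minimum $T$. Put $\boldsymbol\theta=\nabla I_i(\mathbf y^*)$ and $\boldsymbol\theta'=\nabla I_j(\mathbf y^*)$. Optimality gives $\lambda\in[0,1]$ such that
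$$\lambda\boldsymbol\theta+\bar\lambda\boldsymbol\theta'=0,\qquad T=\lambda I_i(\mathbf y^*)+\bar\lambda I_j(\mathbf y^*).$$
With $f_k=\psi_{k,\boldsymbol\theta}$ and $g_k=\psi_{k,\boldsymbol\theta'}$, it follows that
$$T=-\lambda\Lambda_i(\boldsymbol\theta)-\bar\lambda\Lambda_j(\boldsymbol\theta')\le\sum_k\Gamma_{ij}(\lambda,f_k,g_k).\tag{6}$$

By (4), thresholding $\langle\boldsymbol\theta'-\boldsymbol\theta,\mathbf y\rangle$ separates the two labels with both errors at most $e^{-T}$. Run this test on an input with $n=\lceil K/2\rceil$ features drawn from $Q_i$ and the rest from $Q_j$. One outcome has probability at least $\frac12$, so (1) gives $\frac12\le e^{n\epsilon}(e^{-T}+n\delta)$. Hence
$$T\le K\epsilon/2+O(1).\tag{7}$$

On the unit ball around $\mathbf y^*$, both $I_i$ and $I_j$ are therefore at most $T+O(\sqrt K)$. By (5),
$$P_e\ge\frac1L\int\min\{p_i,p_j\}\ge e^{-T-o(K)}.\tag{8}$$

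### D. Using the Privacy Constraint

We show that $\operatorname{osc}f_k\le\epsilon+o(1)$. The argument for $g_k$ is identical.

First tilt the law under label $i$ by $\boldsymbol\theta$. Let $\iota_k$ be the log-likelihood ratio of the tilted to the original law of $\mathbf x_k$. By (7),
$$|\iota_k|\le b:=2\|\boldsymbol\theta\|\sqrt P\le2\sqrt{2TP}=o(K).$$
The negative part of a log-likelihood ratio has mean at most $1/e$, so $\tilde{\mathbb E}|\iota_k|\le\tilde{\mathbb E}\iota_k+1$. Also $\sum_k\tilde{\mathbb E}\iota_k\le I_i(\mathbf y^*)\le T$. The tilted variance of $\langle\boldsymbol\theta,\mathbf y\rangle$ is thus at most $b(T+K)+2T=o(K^2)$.

Now fix $k$ and let $v$ maximize $f_k$. Condition on $V_k=v$ under label $i$, and let $G_v$ be the conditional mean of $e^{\langle\boldsymbol\theta,\mathbf y\rangle}$. Then $G_v\ge e^{\Lambda_i(\boldsymbol\theta)}$, and $G_{v'}/G_v=e^{f_k(v')-f_k(v)}$ for every $v'$. Set
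$$\kappa=\tfrac12(\beta-\epsilon/2),\qquad\mathcal W=\{\mathbf y:\langle\boldsymbol\theta,\mathbf y-\mathbf y^*\rangle\le\kappa K\}.$$
After tilting, the conditioning changes only the law of $\mathbf x_k$, which moves $\langle\boldsymbol\theta,\mathbf y\rangle$ by at most $b$. By Chebyshev's inequality, $\mathcal W$ has tilted conditional probability $1-o(1)$.

Integrating Definition 1 over the level sets of $e^{\langle\boldsymbol\theta,\mathbf y\rangle}\mathbf 1_{\mathcal W}$ gives
$$(1-o(1))G_v\le e^\epsilon G_{v'}+\delta e^{\langle\boldsymbol\theta,\mathbf y^*\rangle+\kappa K}.$$
By (7), the last term is at most $\delta e^{T+\kappa K}G_v=o(G_v)$. Hence $f_k(v)-f_k(v')\le\epsilon+o(1)$.

### E. Reduction to a Subspace

Let $\bar{\mathbf x}_k(v)=\mathbb E[\mathbf x_k\mid V_k=v]$, and let $\mathcal H_k$ be the span of its $r$ coordinate functions. This space does not depend on the pair $(i,j)$. By Jensen's inequality, the function
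$$h=\lambda\langle\boldsymbol\theta,\bar{\mathbf x}_k\rangle=-\bar\lambda\langle\boldsymbol\theta',\bar{\mathbf x}_k\rangle\in\mathcal H_k$$
satisfies $-\bar\lambda g_k\le h\le\lambda f_k$. Scaling $f_k,g_k,h$ by a factor $1-o(1)$ makes the triple admissible. Then (2), (6) and (8) give
$$-\log P_e\le\sum_kC_{ij}(\mathcal H_k)+o(K)$$
for every pair. Averaging over the pairs completes the proof of Theorem 2. ∎

## Appendix C: Proof of Theorem 3

### A. Preliminaries

The facts in this subsection are also used in Appendix D.

To bound $C_{ij}(\mathcal H)$, it suffices to consider triples with $\Gamma_{ij}\ge0$. For these, $\lambda\min f+\bar\lambda\min g\le0$, and so $\lambda\max f+\bar\lambda\max g\le\epsilon$. Writing $\xi=\lambda f+\bar\lambda g$, every $h$ that fits satisfies
$$0\le\lambda f-h\le\xi\le\epsilon,\qquad\operatorname{osc}h\le\epsilon.\tag{9}$$
The symmetry $(i,j,\lambda,f,g,h)\mapsto(j,i,\bar\lambda,g,f,-h)$ lets us assume either $\lambda\ge\frac12$ or $\lambda\le\frac12$.

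For $0<\eta\le\frac13$, let $\pi$ be the product law on $\{-1,0,1\}^L$ under which each coordinate equals $1$ and $-1$ with probability $\eta$ each. Unmarked expectations, variances and norms refer to $\pi$. Let $\Pi$ be the orthogonal projection onto $\{h-\mathbb Eh:h\in\mathcal H\}$, which has rank at most $r$. Define
$$z_{ij}=\frac{\mathbf 1\{v_i=1,v_j=-1\}-\mathbf 1\{v_i=-1,v_j=1\}}{\eta},\qquad w_{ij}=z_{ij}-(v_i-v_j).$$
The function $w_{ij}$ is the second-order term of the Hoeffding decomposition of $z_{ij}$: it has conditional mean zero given $v_i$, and given $v_j$. It is therefore orthogonal to every function that does not depend on both coordinates, including every other $w_{i'j'}$. Direct calculation gives
$$\|w_{ij}\|^2=2-4\eta,\quad|w_{ij}|\le1/\eta,\quad\mathbb E|z_{ij}|=2\eta,\quad\mathbb E|v_i-v_j|=4\eta(1-\eta).\tag{10}$$

### B. Stability of the Optimal Test

Take $\eta=\frac13$, so that $\pi$ is uniform. Let $s=s_{ij}=\operatorname{sgn}(v_i-v_j)$, and define the distributions
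$$R_i=Q_ie^{-\epsilon s/2}/Z,\qquad R_j=Q_je^{\epsilon s/2}/Z,\qquad\bar R=(R_i+R_j)/2.$$
By symmetry, the normalizer $Z$ is the same for both distributions and for all pairs, and $\mathbb E_{\bar R}s=0$. We have $R_i,R_j\ge e^{-3\epsilon}\pi$. Since $R_i/R_j=e^{\epsilon(v_i-v_j-s)}$, we also have $s(R_i-R_j)=|R_i-R_j|$.

Take an admissible triple and put $u=f+\epsilon s/2$. Because $\operatorname{osc}f\le\epsilon$, we get $\sum_vu(R_i-R_j)\ge0$. Hence $\mathbb E_{R_i}u\ge\mathbb E_{\bar R}u=\mathbb E_{\bar R}f$.

On $[0,1]$, the second derivative of $t\mapsto\log\mathbb E_{R_i}e^{tu}$ is the variance of $u$ under a law that is at least $e^{-5\epsilon}\pi$. With $c=e^{-5\epsilon}/2$, Taylor's formula gives
$$\log\mathbb E_ie^f=\log Z+\log\mathbb E_{R_i}e^u\ge\log Z+\mathbb E_{\bar R}f+c\operatorname{Var}(f+\epsilon s/2).$$
In the same way, $\log\mathbb E_je^g\ge\log Z+\mathbb E_{\bar R}g$. Combining the two bounds,
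$$-\log Z-\Gamma_{ij}\ge c\big[\mathbb E\xi+\lambda\operatorname{Var}(f+\epsilon s/2)\big].\tag{11}$$
The triple $(\frac12,-\epsilon s/2,\epsilon s/2)$ attains $-\log Z$. Thus $E^*=C_{ij}=-\log Z$.

Now suppose that $\Gamma_{ij}\ge0$, $\lambda\ge\frac12$, and $h\in\mathcal H$ fits the triple. Let $d_{ij}=\|s_{ij}-\Pi s_{ij}\|$. By (9) and (11),
$$\frac{\epsilon^2d_{ij}^2}{16}\le\operatorname{Var}\Big(h+\frac{\lambda\epsilon s}2\Big)\le2\epsilon\,\mathbb E\xi+2\lambda\operatorname{Var}\Big(f+\frac{\epsilon s}2\Big)\le4e^{6\epsilon}(E^*-\Gamma_{ij}).$$
Therefore
$$C_{ij}(\mathcal H)\le E^*-\frac{\epsilon^2e^{-6\epsilon}}{64}\,d_{ij}^2.\tag{12}$$

### C. Counting Dimensions

By (10), $\langle s_{ij},w_{ij}\rangle=-\frac29$ and $\|w_{ij}\|^2=\frac23$. Moreover, $s_{ij}$ is orthogonal to all the other $w_{i'j'}$. By Bessel's inequality, the map $\mathbf S\boldsymbol\alpha=\sum_{i<j}\alpha_{ij}s_{ij}$ satisfies $\|\mathbf S\boldsymbol\alpha\|^2\ge\frac2{27}\|\boldsymbol\alpha\|^2$.

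The kernel of $\Pi\mathbf S$ has dimension at least $N-r$, so
$$\sum_{i<j}d_{ij}^2=\|(\mathbf I-\Pi)\mathbf S\|_F^2\ge\tfrac2{27}(N-r).$$
Theorem 2 and (12) now give
$$E^*-E_r\ge\frac{\epsilon^2e^{-6\epsilon}}{864}\Big(1-\frac rN\Big).$$
Finally, $|\log(Q_i/Q_j)|\le2\epsilon$ implies $\mathrm{TV}(Q_i,Q_j)\le\tanh\epsilon\le\epsilon$. Lemma 1 then gives $E^*\le\epsilon^2/2$, which yields the stated ratio. Together with Theorem 1, this completes the proof of Theorem 3. ∎

## Appendix D: Proof of Theorem 4

Let $\Delta=\min_{i<j}\mathrm{TV}(Q_i,Q_j)$. Lemma 1 and Theorem 1 give
$$\epsilon\Delta/2-\epsilon^2/8\le E^*\le\epsilon\Delta/2.\tag{13}$$

### A. Upper Bound

Put $\eta=(r/N)^{1/4}$. We may assume $\eta\le\frac14$, since the bound is trivial otherwise. In the notation of Appendix C, take
$$Q_l(v)=\pi(v)(1+\mu v_l),\qquad\mu=\eta/2.$$
By (10), $\Delta=2\mu\eta(1-\eta)$.

Consider an admissible triple with $\Gamma_{ij}\ge0$ and $\lambda\le\frac12$, and let $h\in\mathcal H$ fit it. Jensen's inequality gives
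$$\Gamma_{ij}\le\mathbb E_j[\lambda f]-\mathbb E_i[\lambda f]-\mathbb E_j\xi=-\mu\,\mathbb E[\lambda fz_{ij}]+\mu\,\mathbb E[\lambda fw_{ij}]-\mathbb E_j\xi.$$
We bound the three terms.

- Since $\mathbb Ez_{ij}=0$ and $\operatorname{osc}(\lambda f)\le\epsilon/2$, (10) gives $|\mathbb E[\lambda fz_{ij}]|\le\eta\epsilon/2$.
- By (9) and (10), $\mathbb E[\lambda fw_{ij}]\le\mathbb E[hw_{ij}]+\mathbb E\xi/\eta\le\frac\epsilon2\|\Pi w_{ij}\|+\mathbb E\xi/\eta$.
- Since $Q_j\ge\pi/2$, we have $\mathbb E_j\xi\ge\frac12\mathbb E\xi$.

Because $\mu/\eta=\frac12$, the terms in $\xi$ cancel, leaving
$$C_{ij}(\mathcal H)\le\frac{\mu\epsilon}2\big(\eta+\|\Pi w_{ij}\|\big).$$

The $w_{ij}$ are orthogonal with squared norms at most 2, so $\sum_{i<j}\|\Pi w_{ij}\|^2\le2r$. The average of $\|\Pi w_{ij}\|$ is therefore at most $\sqrt{2r/N}=\sqrt2\,\eta^2$. By Theorem 2 and (13),
$$\limsup_{\epsilon\to0}\frac{E_r}{E^*}\le\frac{1+\sqrt2\,\eta}{2(1-\eta)}\le\frac12+2\eta.$$

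### B. Lower Bound

Fix any task. Say that a set $A$ *resolves* the pair $\{i,j\}$ if $|Q_i(A)-Q_j(A)|\ge\Delta/2$. The Scheffé set $A_{ij}=\{Q_i>Q_j\}$ resolves $\{i,j\}$. By the triangle inequality, for every other label $l$ it also resolves $\{i,l\}$ or $\{j,l\}$.

We select sets greedily. Suppose that the graph of unresolved pairs has $m>L^{3/2}$ edges. By convexity, it has at least $2m^2/L-m\ge m^2/L$ paths of length two. Some two labels $i,j$ therefore have at least $2m^2/L^3$ common neighbors, and $A_{ij}$ resolves at least that many edges. Selecting it increases $1/m$ by at least $2/L^3$.

After at most $\lceil L^{3/2}/2\rceil$ selections, at most $L^{3/2}$ pairs remain. We resolve each with its own Scheffé set, for a total of at most $2L^{3/2}$ sets.

Let $\boldsymbol\phi$ list the indicators of these sets. By (3), applied to a set or its complement, every pair has a test of value at least $\epsilon\Delta/4-\epsilon^2/8$ that is linear in $\boldsymbol\phi$ up to a constant. Lemma 2 and (13) give
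$$\frac{E_r}{E^*}\ge\frac12-\frac{\epsilon}{4\Delta}.$$
Letting $\epsilon\to0$ completes the proof of Theorem 4. ∎
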